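# The Limit of Mini-Batch Training on Piecewise Linear Losses Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded runs of mini-batch training on a tame loss are known to approach the D-critical points. We show that no algorithm can tell which of these points are actual limits. We construct one coercive piecewise linear loss and a family of ways to split it into samples. The loss has exactly two D-critical points: its global minimizer, and a point that is not a local minimizer.

Take independent uniform mini-batches and stepsizes $\gamma_0(k+1)^{-a}$ with $0<a\le 1$. For any positive damping parameters, the inertial Newton algorithm converges to the minimizer almost surely from almost every initial point if and only if a computation encoded in two samples halts. For SGD with first step at most one, started at random in a fixed open set, the limit is almost surely the other point when the computation does not halt. Hence no decidable or tame notion of criticality characterizes the limits of training, and the convergence of the loss has no computable rate.

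## 1 Introduction

A convergence theory for nonsmooth deep learning should say where training ends. Castera, Bolte, Févotte and Pauwels [7] observed that Clarke subdifferentials, which lack a sum rule, do not model mini-batch sampling. They introduced *D-critical points* and proved that bounded runs of their inertial Newton algorithm, INDIAN (later renamed INNA), accumulate only there. This complemented the analysis of the stochastic subgradient method in [10].

Later work has narrowed the list of candidates. Generic initial points and stepsizes rule out limits of SGD that are not Clarke critical [6]. Under regularity assumptions and sufficiently rich noise, saddle points are avoided as well [2, 9]. Without regularity, Li [13] showed that bounded noise can leave the iterates trapped at a nonminimizing point, and asked which weaker geometric conditions prevent this; see also [14]. One may hope that these refinements lead to an exact criterion. We prove that no decidable or tame criterion exists, even for piecewise linear losses.

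Other hardness results are of a different kind. Testing stationarity of piecewise linear functions is co-NP-hard [18], but it is decidable. Gradient methods can simulate resource-bounded computations when the initialization, or the order of the examples, is designed for that purpose [1, 8]. Stability is undecidable for piecewise affine maps [3] and for constrained random walks [11], whose dynamics need not derive from a loss. Here the initial point is generic, the samples are drawn independently, the steps vanish, and every assumption of the convergence theorem of [7] holds.

**Setting.** We minimize $\mathcal J=\sum_{n=1}^N\mathcal J_n$ over $\theta\in\mathbb R^P$, where $\mathcal J_n$ is the loss of sample $n$. A function is *piecewise linear* if it is continuous and affine on each of finitely many polyhedra covering the space. It is *tame* if it is definable in an o-minimal structure, as piecewise linear functions are. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, $u_+=\max(u,0)$, and $\partial$ for the Clarke subdifferential.

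**INDIAN algorithm.** Given $\alpha,\beta>0$, stepsizes $\gamma_k$ and mini-batches $\mathcal B_k\subset\{1,\dots,N\}$, the algorithm of [7] is

$$
\begin{cases}
\theta_{k+1}=\theta_k+\gamma_k(w_k-\beta g_k),\\
\psi_{k+1}=\psi_k+\gamma_kw_k,
\end{cases}
\qquad
w_k=\Big(\frac1\beta-\alpha\Big)\theta_k-\frac1\beta\psi_k,\qquad
g_k\in\sum_{n\in\mathcal B_k}\partial\mathcal J_n(\theta_k).
\tag{1}
$$

It follows that

$$
w_{k+1}=(1-\alpha\gamma_k)w_k-\gamma_k(1-\alpha\beta)g_k. \tag{2}
$$

We describe the initial state by $(\theta_0,w_0)$. When $\alpha\beta=1$ and $w_0=0$, the method is SGD with steps $\beta\gamma_k$.

## 2 What can be known about the limit

**Criticality and attraction.** Following [7], set $D\mathcal J=\sum_n\partial\mathcal J_n$ and call $\theta$ *D-critical* if $0\in D\mathcal J(\theta)$. We say that $\bar\theta$ *attracts* if $\mathbb P(\theta_k\to\bar\theta)>0$ for a set of initial points $\theta_0$ of positive Lebesgue measure. Throughout, an integer $B\ge1$ is fixed.

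**Assumption 1** (Steps and sampling). *The parameters $\alpha,\beta>0$ and the vector $w_0$ are fixed. The stepsizes are $\gamma_k=\gamma_0(k+1)^{-a}$ with $\gamma_0>0$ and $a\in(0,1]$. The mini-batches are independent and uniform, either among all nonempty subsets of $\{1,\dots,N\}$ or among the subsets of one given size between $1$ and $B$.*

We use the following published result.

**Theorem A** ([7]). *Let the summands be locally Lipschitz and tame, and let Assumption 1 hold. If $(\theta_k,\psi_k)$ is almost surely bounded by a constant, then almost surely every accumulation point of $(\theta_k)$ is D-critical, and $\mathcal J(\theta_k)$ converges.*

In [7], $g_k$ is an element of $D\mathcal J(\theta_k)$ plus a martingale difference. Both sampling schemes have this form, with bounded noise, once the summands are multiplied by $\mu=\mathbb P(1\in\mathcal B_k)$.

**Undecidability results.** Our main result is the following.

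**Theorem 1** (The limit of training encodes the halting problem). *There exist $P$, $N$, a set $\mathcal H\subset[0,\infty)$, and nonnegative coercive piecewise linear functions $\mathcal J_1^t,\dots,\mathcal J_N^t$ on $\mathbb R^P$, indexed by $t\ge0$, with the properties below. These functions are jointly semialgebraic in $(t,\theta)$. For $t\in\mathbb N$ their coefficients are rational and computable from $t$.*

*(i) The sum $\mathcal J$ and the operator $D\mathcal J$ do not depend on $t$. There are exactly two D-critical points. One is the unique global minimizer $\theta^\star$. The other is the origin, which is Clarke critical and is not a local minimizer.*

*(ii) The halting problem reduces to membership in $\mathcal H\cap\mathbb N$.*

*(iii) Under Assumption 1, for every $t$ and almost every $\theta_0$, the iterates (1) are bounded and converge almost surely to $0$ or $\theta^\star$. If $t\in\mathcal H$, the limit is almost surely $\theta^\star$. If $t\notin\mathcal H$, the origin attracts: for every $p<1$, one has $\mathbb P(\theta_k\to0)\ge p$ on a set of initial points of positive measure.*

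*(iv) There is an open set $\mathcal U$, independent of $t$ and containing balls of every radius, with the following property. For SGD under Assumption 1 with $\beta\gamma_0\le1$, every $t\notin\mathcal H$ and almost every $\theta_0\in\mathcal U$, the limit is almost surely $0$.*

**Corollary 1** (No exact criterion and no computable rate).

*(a) Fix the damping parameters, stepsizes and sampling scheme as in Assumption 1, with $w_0=0$. No algorithm decides, from rational piecewise linear summands, whether the origin attracts.*

*(b) With these choices, the set of $t$ for which the origin attracts is not definable in any o-minimal structure. Hence attraction is not equivalent to any condition given by a first-order formula in the summands over such a structure.*

*(c) Run SGD on $(\mathcal J^t_n)$ with batch size one, steps $1/\sqrt{k+1}$, and $\theta_0$ uniform in a rational cube contained in $\mathcal U$. There is no computable $T:\mathbb N\to\mathbb N$ such that, for all $t\in\mathbb N$,*

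$$
\mathbb P\Big(\big|\mathcal J(\theta_{T(t)})-\lim_k\mathcal J(\theta_k)\big|\le\tfrac12\Big)\ge\tfrac12 .
$$

**Remarks.** (a) [Proof sketch]: On the two sides of a kink, the gradients of a piecewise linear function have the same tangential component. This obstructs the usual simulation of a counter machine, in which a small control variable steers a large counter. Instead, we let the mini-batches *guess* a computation, and let the loss charge every illegal move to a budget. An exit opens when the output is large compared with the budget. A halting computation is eventually guessed, while a false one always costs more than it yields. All this happens at the scale of the stepsize. The differential inclusion behind Theorem A is the same for every $t$, so it cannot detect the difference.

(b) [Networks]: Our summands are built from affine functions by sums, differences and maxima, so each is a difference of two maxima of affine functions. Since they are nonnegative, they can be written $\mathcal J_n^t=(1+f_2-f_1)_+$ with $f_i(\theta)=\max_j(\langle a_{nij},\theta\rangle+c_{nij})$. This is the hinge loss of a network with one convolutional filter $\theta$, a skip connection from the input, and max-pooling into two logits. All its weights are trained. Only two training inputs depend on $t$.

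(c) [Criticality notions]: Corollary 1(b) covers Fréchet, limiting, Clarke and D-criticality, local minimality, and any refinement expressible in the same language. In our proof the iterates never meet a kink, so the choice of subgradient there plays no role.

(d) [Scope]: This is a worst-case result for a loss that is not Clarke regular. We claim nothing for random reshuffling, injected noise or generic data. The probability-one trapping in (iv), and Corollary 1(c), are proved for SGD only. Complexity bounds for finding approximately critical points are not affected, since the origin is critical.

## 3 A training problem that searches for certificates

This section gives the construction. The proofs are in Appendix A.

**Matrix systems.** A *matrix system* consists of an integer $L\ge2$, nonnegative rational $d\times d$ matrices $A_1,\dots,A_r$ whose column sums lie in $[1/L,1/2]$, and a rational vector $c\in[-1,1]^d$. Its *rejected cone* is

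$$
\mathcal C=\{y\in\mathbb R^d:\ \langle c,A_{i_m}\cdots A_{i_1}y\rangle\le0\ \text{ for all }m\ge0\text{ and all }i_1,\dots,i_m\}.
$$

This is a closed convex cone, and $A_i\mathcal C\subset\mathcal C$. The next lemma is the classical matrix encoding of Post's correspondence problem [4, 15, 16]. For a version with fixed probabilistic automata, see [17].

**Lemma 1.** *There are a matrix system and a curve $t\mapsto\pi(t)$ in the probability simplex, whose coordinates are rational functions over $\mathbb Q$, such that $\mathcal H=\{t\ge0:\pi(t)\notin\mathcal C\}$ satisfies Theorem 1(ii).*

From now on, fix any matrix system and any $\pi$ in the simplex.

**Registers and instructions.** Consider the directed graph with nodes $\mathsf{in},\mathsf{out},1,\dots,r$ and edges

$$
\mathsf{in}\xrightarrow{\ \mathrm{Id}/2\ }\mathsf{out},\qquad
\mathsf{out}\xrightarrow{\ A_i\ }i,\qquad
i\xrightarrow{\ \mathrm{Id}/2\ }\mathsf{in}\qquad(1\le i\le r).
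$$

Write $A_{pq}$ for the label of the edge $p\to q$. Each node $q$ carries a register $x_q\in\mathbb R^d$, and $x=(x_q)_q$. An *instruction* is a direction $b$ together with a face $F$ of the orthant $\{x\ge0\}$, on which the instruction is legal. There are two kinds.

- *Loading.* The vector $b$ equals $\pi$ in register $\mathsf{in}$ and is zero elsewhere. The face consists of the $x\ge0$ supported in that register.
- *Transfer*, one for each edge $p\to q$ and each basis vector $e_j$. The vector $b$ equals $-e_j$ in register $p$, equals $A_{pq}e_j$ in register $q$, and is zero elsewhere. The face consists of the $x\ge0$ supported in these two registers.

List the instructions as $(b_n,F_n)$, $1\le n\le N_0$. Then $|b_n|\le2$ and $\|b_n\|_\infty\le1$. Let $\phi_n$ be the $\ell_1$ distance to $F_n$. The *output* is the linear form

$$
\ell(x)=\big\langle c,\;x_{\mathsf{out}}+\tfrac12x_{\mathsf{in}}\big\rangle-L\sum_{i=1}^r\langle\mathbf 1,x_i\rangle,\qquad\text{so that}\quad |\ell(x)|\le L|x|.
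$$

**The samples.** The parameter is $\theta=(x,h,s,z)\in\mathbb R^P$. It consists of the registers, a budget $h\in\mathbb R^2$, a delay $s\in\mathbb R$ and an exit coordinate $z\in\mathbb R$. Put

$$
\begin{aligned}
Q(x,h)&=2|x|+\max\big\{\,|h|+\min(|h_1|,|h_2|)-|x|,\ -|h|\,\big\},\\
G(\theta)&=3+2(Q-1)_++|s|+\rho|z|+2(z-1)_+ .
\end{aligned}
\tag{3}
$$

Note that $Q\ge|x|+|h|$. Let $N=N_0+B$ and define the *closed losses*

$$
\mathcal K_n=G+
\begin{cases}
-\langle b_n,x\rangle+(\phi_n(x)-|h|)_+ & n\le N_0\quad\text{(instruction samples)},\\
0& N_0<n<N\quad\text{(idle samples)},\\
NQ+\sum_{m\le N_0}\langle b_m,x\rangle& n=N\quad\text{(reset sample)}.
\end{cases}
$$

The actual losses have an exit in addition:

$$
\mathcal J_n=\mathcal K_n-E_+,\qquad E(\theta)=z+\varepsilon\big(\ell(x)-M|h|-|s|\big).
\tag{4}
$$

To fix the constants, choose an integer $\Lambda$ such that $\Lambda-2N$ bounds the $\ell_1$ norm of the $(x,h)$-part of $\sum_{n\in\mathcal B}\nabla\mathcal K_n$, for all $\mathcal B$ and $\pi$. This choice does not involve $\rho$. Then set

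$$
M=100L\Lambda,\qquad \varepsilon=\frac1{8M\Lambda P},\qquad \rho=\frac{\varepsilon}{5(N+1)3^{2N+3}} .
\tag{5}
$$

A gradient step on $Q$ can lower the budget only when the budget is already comparable to $|x|$ or larger. The term $\min(|h_1|,|h_2|)$ makes such a step miss $h=0$ by a distance of the order of the stepsize. Trapping at that distance from a critical point also underlies Li's example [13].

**Proposition 1** (Reduction). *For every matrix system, the summands (4) are nonnegative, coercive and piecewise linear. They satisfy (i), (iii) and (iv) of Theorem 1, with $\pi$ in place of $t$ and "$\pi\notin\mathcal C$" in place of "$t\in\mathcal H$".*

Theorem 1 follows by applying Proposition 1 to the system of Lemma 1 with $\pi=\pi(t)$.

## A Full proofs

Sections A.1 to A.4 prove Proposition 1. Section A.5 proves Lemma 1 and Corollary 1.

### A.1 The critical points

We use the bounds $2(Q-1)_+\ge2|x|+2|h|-2$, $\;1+2(z-1)_+\ge z_+$, $\;E_+\le z_++\varepsilon L|x|$ and $|\langle b_n,x\rangle|\le|x|$. They give

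$$
\mathcal K_n\ge\mathcal J_n\ge(1-\varepsilon L)|x|+2|h|+|s|+\rho|z|\ge\rho|\theta|. \tag{6}
$$

The vector $\pi$ enters only through two linear terms, which cancel in $\mathcal J$ and in $D\mathcal J$.

Write $u=(x,h,s)$. Every Clarke subgradient $v$ of a positively homogeneous piecewise linear function $f$ at $u$ satisfies $\langle v,u\rangle=f(u)$. Applying this term by term, with $\mathcal K=\sum_n\mathcal K_n$, we get

$$
\langle v,\theta\rangle\ge N\rho|\theta|\qquad\text{for } v\in D\mathcal K(\theta). \tag{7}
$$

In the same way, $\langle v_u,u\rangle\ge N(Q+|s|-\varepsilon L|x|)\ge N|u|/2$ for $v\in D\mathcal J(\theta)$. Thus $u=0$ at any D-critical point of $\mathcal J$.

When $u=0$, the $z$-component of $D\mathcal J/N$ is $-\rho$ for $z<0$, is $\rho-1$ for $0<z<1$, and is $\rho+1$ for $z>1$. The only candidates are therefore $0$ and $\theta^\star=(0,0,0,1)$, with values $3N$ and $(2+\rho)N$. By coercivity, $\theta^\star$ is the unique global minimizer. The loss decreases from the origin along the positive $z$-axis, so the origin is not a local minimizer.

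It remains to see that $0\in\partial\mathcal J(0)$. Near the origin, on the cone $\{E<0\}$,

$$
\mathcal J=3N+R(x,h)+N|s|+N\rho|z|,
$$

where $R$ is nonnegative and positively homogeneous. Any $(x,h,z)$ can be completed to a point of this cone by taking $|s|$ large. After rescaling, we find that $\partial\mathcal J(0)$ contains all the vectors $(\nabla R(x,h),\pm N,\pm N\rho)$. Since $0\in\partial R(0)$, it contains $0$. This proves (i).

### A.2 True runs and closed runs

Set $\tau_k=\beta\gamma_k$ and $\delta_k=w_k/\beta$, so that

$$
\theta_{k+1}=\theta_k-\tau_kg_k+\tau_k\delta_k .
$$

For SGD, $\delta_k=0$. The *true run* uses the summands $\mathcal J_n$. The *closed run from $k_0$* uses the same mini-batches, with the summands $\mathcal J_n$ before the index $k_0$ and $\mathcal K_n$ from then on. Their updates agree wherever $E<0$.

All ties in the absolute values, minima and maxima defining these functions lie in a finite union $Z$ of hyperplanes. Outside $Z$, the mini-batch gradients take finitely many values. By (1) and (2), $\theta_k-\theta_0$ is a fixed linear function of $w_0,g_0,\dots,g_{k-1}$. These gradients therefore generate only countably many displacements. For almost every $\theta_0$, none of them leads into $Z$. We call such a $\theta_0$ *generic*, and assume from now on that $\theta_0$ is generic.

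**Lemma 2.** *The true run is bounded and converges almost surely to $0$ or $\theta^\star$. There are constants $C_0\ge1$ and $\sigma>0$ such that every closed run satisfies, almost surely,*

$$
\|\theta_k\|\le C_0\tau_k\ \text{ infinitely often},\qquad \|\theta_k\|=O(\tau_k\log^2k),\qquad |\delta_k|=O(k^{-\sigma}).
$$

*Proof.* **Convergence.** The $g_k$ are bounded, and so are the $w_k$ by (2). The variable $\zeta_k=\theta_k+w_k/\alpha$ satisfies $\zeta_{k+1}=\zeta_k-\gamma_kg_k/\alpha$. For a piecewise linear $f$, the difference $\langle\theta,\nabla f(\theta)\rangle-f(\theta)$ is bounded. Hence (6) gives $\langle\zeta_k,g_k\rangle\ge\rho\|\zeta_k\|-C$ for some constant $C$. So $\|\zeta_k\|$ decreases outside a fixed ball, and $(\theta_k,\psi_k)$ is bounded by a deterministic constant.

Theorem A now applies. Since $\theta_{k+1}-\theta_k\to0$ and there are only two D-critical points, the true run converges. For a closed run, we apply Theorem A conditionally on the first $k_0$ mini-batches. By (7), the run converges to $0$.

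In either kind of run,

$$
\psi_{k+1}=(1-\gamma_k/\beta)\psi_k+\gamma_k(1/\beta-\alpha)\theta_k. \tag{8}
$$

Therefore $\theta_k\to0$ implies $\psi_k\to0$ and $\delta_k\to0$.

**Returns.** Consider a closed run. By (7) and $\mu N\ge1$, the conditional mean of $\langle\theta_k/\|\theta_k\|,g_k\rangle$ is at least $\rho$. Let $\xi_k$ be this mean minus the realized value. It is a bounded martingale difference. We use

$$
\|\theta+v\|\le\|\theta\|+\frac{\langle\theta,v\rangle}{\|\theta\|}+\frac{\|v\|^2}{2\|\theta\|}.
$$

For a large deterministic $C_0$, whenever $\|\theta_k\|>C_0\tau_k$ and $\|\delta_k\|\le\rho/4$, this gives

$$
\|\theta_{k+1}\|\le\|\theta_k\|-\tau_k(\rho/2-\xi_k).
$$

Let $W_k$ be the window of $\lceil\log^2k\rceil$ indices starting at $k$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $\sum_{W_k}\tau_l\xi_l\le\frac\rho4\sum_{W_k}\tau_l$ for all large $k$.

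Call $l$ a *return* if $\|\theta_l\|\le C_0\tau_l$. Across a late window with no return, the norm falls by at least $\frac\rho4\sum_{W_k}\tau_l$. As $\sum\tau_l=\infty$, there are infinitely many returns. If $k-1$ is a return and $k$ is large, then $\|\theta_k\|=O(\tau_k)$ is smaller than this fall, so $W_k$ contains another return. Hence $\|\theta_k\|=O(\tau_k\log^2k)$.

**Decay of $\delta_k$.** Let $\sigma=\min\{a/2,\gamma_0/(2\beta)\}$. Then $\|\theta_k\|=O(k^{-\sigma})$, and

$$
(k+2)^{-\sigma}\ge\big(1-\gamma_k/(2\beta)\big)(k+1)^{-\sigma}.
$$

Induction in (8) gives $\|\psi_k\|=O(k^{-\sigma})$. The same bound follows for $\delta_k$. ∎

### A.3 Escape when $\pi\notin\mathcal C$

**Lemma 3** (A certificate is eventually guessed). *If $\pi\notin\mathcal C$, then every closed run almost surely has $E(\theta_k)>0$ infinitely often.*

*Proof.* Choose $i_1,\dots,i_m$ with $\langle c,A_{i_m}\cdots A_{i_1}\pi\rangle>0$. Starting from $0$, load $\pi$ and follow the route

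$$
\mathsf{in}\to\mathsf{out}\to i_1\to\mathsf{in}\to\mathsf{out}\to\cdots\to i_m\to\mathsf{in}\to\mathsf{out}.
$$

On each edge, empty the source register one coordinate at a time. This gives a polygonal path $y^0=0,\dots,y^J$ with $y^j=y^{j-1}+\lambda_jb_{n_j}$ and $\lambda_j\ge0$. Its $j$th segment lies in $F_{n_j}$. At its end, only the register $\mathsf{out}$ is nonzero, and it holds a positive multiple of $A_{i_m}\cdots A_{i_1}\pi$. Thus $\ell(y^J)>0$.

Fix a large number $S$ and consider the following finite pattern. For $j=1,\dots,J$ in turn, there are $\lfloor S\lambda_j\rfloor$ mini-batches that contain $n_j$ and otherwise only idle samples. This pattern has positive probability. The successive returns are stopping times, so by the conditional Borel–Cantelli lemma the pattern almost surely begins at infinitely many returns.

Let $k$ be such a return and put $\tau=\tau_k$. The estimates below hold as $k\to\infty$ with $S$ fixed. Throughout the pattern, $\tau_l=\tau(1+o(1))$, $\delta_l=o(1)$, $Q<1$ and $z<1$.

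After $i$ steps of stage $j$, compare $x_l$ with the reference point

$$
\bar x_l=\tau(Sy^{j-1}+ib_{n_j})\in F_{n_j}.
$$

The next step adds $\tau_lb_{n_j}+o(\tau)$ to $x_l$. If $\phi_{n_j}(x_l)>|h_l|$, it also adds $-\tau_l\nabla\phi_{n_j}(x_l)$. Each coordinate of this gradient is either zero or the sign of the corresponding coordinate of $x_l-\bar x_l$. So, within a stage,

$$
\|x_{l+1}-\bar x_{l+1}\|_\infty\le\max\{\|x_l-\bar x_l\|_\infty,\tau\}+o(\tau).
$$

Rounding costs at most $\tau$ at the end of each stage. The deviation is therefore always at most $(C_0+J+1)\tau$. In particular, $\phi_{n_j}(x_l)\le P(C_0+J+1)\tau$.

Up to $o(\tau)$, the budget $|h_l|$ grows only when it is below $\phi_{n_j}(x_l)$, and then by at most $2\tau$. Up to $o(\tau)$, the coordinates $s$ and $z$ take steps of size at most $N\tau$ in the direction of zero. So $|h_l|$, $|s_l|$ and $|z_l|$ remain below $C_1\tau$, with $C_1$ independent of $S$.

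At the end of the pattern we obtain $E\ge\tau(\varepsilon S\ell(y^J)-C_2)$, with $C_2$ independent of $S$. This is positive if $S$ was chosen large enough. ∎

Now consider the true run at an index where $E(\theta_k)>0$, $z_k<1$ and $|\delta_k|\le1/4$. The coordinate $z$ increases by at least $(1-\rho-1/4)\tau_k\ge\tau_k/2$. The $u$-part of $g_k$ has $\ell_1$ norm at most $(\Lambda-2N)+N+N\varepsilon MP\le\Lambda$. Since $E$ is $\varepsilon M$-Lipschitz in $u$,

$$
E(\theta_{k+1})\ge E(\theta_k)+\tau_k/2-2\varepsilon M\Lambda\tau_k\ge E(\theta_k)+\tau_k/4 .
$$

On the event $\{\theta_k\to0\}$, the conditions on $z_k$ and $\delta_k$ hold for all large $k$. A late positive value of $E$ would then force $E(\theta_k)\to\infty$. So on this event $E(\theta_k)<0$ for all large $k$.

Suppose the event has positive probability. Then, for some deterministic $k_0$, with positive probability $E(\theta_k)<0$ for all $k\ge k_0$. In that case the true run equals the closed run from $k_0$, which contradicts Lemma 3. Hence $\theta_k\to\theta^\star$ almost surely.

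### A.4 Trapping when $\pi\in\mathcal C$

We first show that nearly legal moves cannot create a large output, however many of them are made.

**Lemma 4** (Errors do not accumulate). *Let $\pi\in\mathcal C$ and $\eta\ge0$. Let $y^0=0$ and $y^j=y^{j-1}+\lambda_jb_{n_j}$, where $\lambda_j\ge0$ and $\phi_{n_j}(y^j)\le\eta$. Then $\ell(y^j)\le3L\eta$ for all $j$.*

*Proof.* Let $\Delta$ be the $\ell_1$ distance to $\mathcal C$. Each edge matrix preserves $\mathcal C$ and has $\ell_1$ operator norm at most $1/2$. Hence $\Delta(A_{pq}v)\le\Delta(v)/2$. For each node $p$, define

$$
V_p(y)=\Delta\Big(y_p+\sum_{q\to p}A_{qp}y_q\Big)-L\sum_{q\ne p,\ q\not\to p}\langle\mathbf 1,y_q\rangle .
$$

These functions are $L$-Lipschitz for $|\cdot|$ and vanish at $0$. Since $\langle c,v\rangle\le\Delta(v)$, we have $\ell\le V_{\mathsf{out}}$. We prove by induction that $V_p(y^j)\le3L\eta$ for every $p$.

Consider a transfer of length $\lambda$ along $p\to q$. It leaves $V_q$ unchanged. There is no edge $q\to p$, so the distance term of $V_p$ changes by at most $\lambda$. The subtracted term of $V_p$ grows by at least $\lambda$, because column sums are at least $1/L$. Thus $V_p$ does not increase.

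Let $o$ be any other node. At a point $y$ of the face of this transfer,

$$
V_p(y)=\Delta(y_p)-L|y_q|,\qquad V_q(y)=\Delta(y_q+A_{pq}y_p).
$$

The edges $p\to o$ and $q\to o$ cannot both exist. This leaves three cases.

- If $p\to o$, then $V_o(y)\le\frac12\Delta(y_p)-L|y_q|\le\frac12V_p(y)$.
- If $q\to o$, then $V_o(y)\le\frac12\Delta(y_q)-L|y_p|\le\frac12V_q(y)$.
- Otherwise $V_o(y)\le0$.

Apply this at a point of the face within $\eta$ of $y^j$. We get

$$
V_o(y^j)\le L\eta+\tfrac12(3L\eta+L\eta)=3L\eta .
$$

A loading move does not increase $V_{\mathsf{in}}$, because $\mathcal C+\lambda\pi\subset\mathcal C$. On the loading face, $V_o\le\frac12V_{\mathsf{in}}$ for every other node $o$. The same estimate completes the induction. ∎

**The budget.** Consider the closed run from $0$. At step $k$, call an instruction sample $n\in\mathcal B_k$ *quiet* if $\phi_n(x_k)<|h_k|$, and *alarmed* otherwise. The coefficient of $\nabla Q$ in $g_k$ is

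$$
\nu_k=2\,\mathrm{card}(\mathcal B_k)\,\mathbf 1_{\{Q>1\}}+N\,\mathbf 1_{\{N\in\mathcal B_k\}} .
$$

Call step $k$ *clearing* if $\nu_k\ge1$ and the first branch of the maximum in (3) is active. Call an index $m$ *fresh* if

$$
|x_m|\le9\Lambda|h_m|\qquad\text{and}\qquad \tau_m\le2|h_m|.
$$

We claim that *if step $k$ is clearing and $|\delta_k|\le1/2$, then $k+1$ is fresh.* By symmetry, assume that the two coordinates of the budget satisfy $h_1>h_2>0$. The $h$-part of $g_k$ is then $\nu_k(1,2)$ minus a multiple of $(1,1)$. So $h_1-h_2$ increases by at least $\tau_k(\nu_k-|\delta_k|)$, and $|h_{k+1}|\ge\tau_k/2$. The active branch gives $|x_k|\le3|h_k|$, and $(x,h)$ moves by at most $\Lambda\tau_k$. Therefore

$$
|x_{k+1}|\le3|h_{k+1}|+3\Lambda\tau_k\le9\Lambda|h_{k+1}|,
$$

which proves the claim.

If step $k$ is not clearing, let $j_k$ be $\nu_k$ plus the number of alarmed samples. The $h$-part of $g_k$ is $-j_k\operatorname{sign}(h_k)$. When $j_k=0$, its $x$-part is exactly $-\sum_{n\text{ quiet}}b_n$. Consequently

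$$
|h_{k+1}|\ge|h_k|+2j_k\tau_k-\tau_k|\delta_k|,\qquad
\Big|x_{k+1}-x_k-\tau_k\sum_{n\text{ quiet}}b_n\Big|\le\Lambda j_k\tau_k+\tau_k|\delta_k| .
\tag{9}
$$

**Lemma 5** (The budget dominates the output). *Let $\pi\in\mathcal C$ and let $m\le k$ be fresh. Suppose that no step in $[m,k)$ is clearing, and that $\sum_{m\le l<k}\tau_l|\delta_l|\le\tau_m/4$. Then $|h_k|\ge\tau_k/4$ and $\ell(x_k)\le(M-1)|h_k|$.*

*Proof.* Put $H=|h_k|$. By (9), $H\ge|h_m|-\tau_m/4\ge\tau_m/4$. In particular $\sum\tau_l|\delta_l|\le H$. Using (9) again, for $m\le l\le k$,

$$
|h_l|\le2H,\qquad \tau_l\le4H,\qquad \sum_{m\le i<k}j_i\tau_i\le H,\qquad |x_m|\le18\Lambda H .
$$

Build a path from $0$ by performing only the quiet moves $\tau_lb_n$, one at a time, for $l=m,\dots,k-1$. Before step $l$, and at the end for $l=k$, its distance to $x_l$ is at most $18\Lambda H+\Lambda H+H\le20\Lambda H$. Within one step it moves by at most $2N\tau_l\le4\Lambda H$.

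A quiet sample has $\phi_n(x_l)\le2H$. So Lemma 4 applies to this path with $\eta=26\Lambda H$, and

$$
\ell(x_k)\le3L\cdot26\Lambda H+L\cdot20\Lambda H=98L\Lambda H\le(M-1)H.\qquad∎
$$

**Lemma 6** (The exit coordinate stays small). *In the closed run, suppose that $z_m<0$ and that $|\delta_l|\le\rho/2$ for all $l\ge m$. Then $z_k\le\varepsilon\tau_k/5$ for all $k\ge m$.*

*Proof.* Suppose $z_k>0$, and let $j<k$ be the last index with $z_j<0$. Then $z_{j+1}\le(N+1)\rho\tau_j$, and each step $l\in(j,k)$ lowers $z$ by at least $\rho\tau_l/2$. Hence $\sum_{j<l<k}\tau_l\le2(N+1)\tau_j$.

Assumption 1 gives $\tau_l\ge\tau_j/(l-j+1)$ for $l\ge j$. Comparison with the harmonic series yields $\log(k-j+1)\le2N+3$, and so $\tau_j\le3^{2N+3}\tau_k$. By (5), $z_k\le(N+1)\rho\tau_j\le\varepsilon\tau_k/5$. ∎

Whenever the conclusions of Lemmas 5 and 6 both hold at $k$, we have

$$
\widetilde E_k:=z_k+\varepsilon\big(\ell(x_k)-M|h_k|\big)\le\varepsilon(\tau_k/5-\tau_k/4)<0 . \tag{10}
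$$

Note that $E(\theta_k)=\widetilde E_k-\varepsilon|s_k|$.

**Proof of (iv).** Let

$$
\mathcal U=\{\theta:\ z<0,\ |h|>\max(1,|x|)\}.
$$

This set is open and contains balls of every radius. For SGD started in $\mathcal U$ with $\tau_0\le1$, the index $0$ is fresh and all the $\delta_k$ vanish.

Given $k$, apply Lemma 5 with $m$ equal to the index following the last clearing step before $k$, or with $m=0$ if there is none. Apply Lemma 6 with $m=0$. Then (10) holds for every $k$ and every sequence of mini-batches. The true run is therefore the closed run, which converges almost surely to $0$.

**End of the proof of (iii).** Take any parameters allowed by Assumption 1, and consider the closed run from $0$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely, for all large $k$, the reset sample occurs in at least $\frac\mu2\log^3k$ of the $\lceil\log^3k\rceil$ steps before $k$.

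If none of these steps were clearing, (9) would give $|h_k|\ge(\mu-o(1))\tau_k\log^3k$. For large $k$ this contradicts Lemma 2. Let $m-1$ be the last clearing step before $k$. For large $k$, the index $m$ is fresh and

$$
\sum_{m\le l<k}\tau_l|\delta_l|=\tau_m\,O(k^{-\sigma}\log^3k)\le\tau_m/4 .
$$

So Lemma 5 applies for all large $k$. Lemma 6 also applies eventually, because once $|\delta_l|\le\rho/2$ the coordinate $z$ cannot stay positive forever. Thus almost surely $\widetilde E_k<0$ for all $k$ beyond a finite random index.

In the closed run, $(x_k,h_k,z_k)$ does not depend on $s_0$, and hence neither does $\widetilde E_k$. Moreover $|s_k-s_0|\le C\sum_{l<k}\gamma_l$, with $C$ independent of $s_0$. For almost every sequence of mini-batches, a large enough $|s_0|$ therefore makes $E(\theta_k)<0$ for *all* $k$. The true run then equals the closed run and converges to $0$.

It follows that, for almost every $(x_0,h_0,z_0)$, the probability $\mathbb P(\theta_k\to0)$ tends to $1$ as $|s_0|\to\infty$ through generic values. Fubini's theorem gives the last claim of (iii). This completes the proof of Proposition 1. ∎

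### A.5 Undecidability

**Proof of Lemma 1.** We use the standard reduction to Post's problem [5, proof of Theorem 5.15]. For a fixed Turing machine, it provides finitely many pairs of words $(u_i,v_i)$ such that the machine accepts a nonempty input $\omega$ if and only if

$$
\#\,u_{i_1}\cdots u_{i_m}=\#q_0\omega\#\,v_{i_1}\cdots v_{i_m}
$$

for some indices $i_1,\dots,i_m$. Here $q_0$ is the initial state. Take a machine that recognizes the halting problem.

Identify the letters with the nonzero digits in some base $R$, and let $[u]$ be the integer written by the word $u$. This encoding is injective. Define

$$
T_i(y_1,y_2,y_3)=\big(R^{\operatorname{len}u_i}y_1+[u_i]y_3,\ \ R^{\operatorname{len}v_i}y_2+[v_i]y_3,\ \ y_3\big).
$$

Then $T_i([u],[v],1)=([uu_i],[vv_i],1)$.

Let $A_i=\lambda\,T_i\otimes T_i$, with a rational $\lambda>0$ small enough that all column sums are at most $1/2$. These sums are positive, so a suitable $L$ exists. Choose $c\in[-1,1]^9$ such that

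$$
\langle c,y\otimes y\rangle=\tfrac12y_3^2-(y_1-y_2)^2 .
$$

Finally, set $y(t)=([\#],t,1)$ and $\pi(t)=y(t)\otimes y(t)/|y(t)|^2$.

For integers $y_1$ and $y_2$, the number $\frac12-(y_1-y_2)^2$ is positive exactly when $y_1=y_2$. Hence $\omega$ is accepted if and only if $[\#q_0\omega\#]\in\mathcal H$. ∎

**Proof of Corollary 1.** By Theorem 1(iii), the origin attracts exactly when $t\notin\mathcal H$. Together with (ii), this gives (a).

A subset of $\mathbb R$ definable in an o-minimal structure is a finite union of points and intervals. Its intersection with $\mathbb N$ is finite or cofinite, and therefore decidable. So $\mathcal H$ is not definable. A first-order condition on the summands, applied to our semialgebraic family, would define a set of parameters $t$ in the structure. This proves (b).

For (c), suppose that $T$ exists. If $t\in\mathcal H$, the limiting value is $(2+\rho)N\le3N-1$. Then $\mathcal J(\theta_{T(t)})<3N$ with positive probability. If $t\notin\mathcal H$, the proof of (iv) shows that almost surely $\mathcal J(\theta_k)=\mathcal K(\theta_k)\ge3N$ for all $k$.

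These two cases can be told apart by an algorithm. Enumerate the finitely many sequences of mini-batches and of affine pieces up to time $T(t)$. For each sequence, the initial points in the cube that follow it and end below $3N$ are described by finitely many affine inequalities with algebraic coefficients. Whether such a set has nonempty interior is decidable [12]. This would decide $\mathcal H\cap\mathbb N$, contradicting Theorem 1(ii). ∎
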